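# A short convergence proof for the smoothing projected gradient algorithm for simple bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Lin, Xu and Ye for simple bilevel programs with a nonconvex lower level program. The objectives are continuously differentiable, the constraint sets are compact and convex, and the lower level set has positive volume. The theorem says that accumulation points of the outer iterates, those at which the smoothing parameter is increased, are stationary if the penalty parameters are bounded. It also says that an extended constraint qualification forces this boundedness. The main step is the gradient consistency of the integral entropy function. We derive it from Jensen's inequality, without Danskin's theorem and without studying limits of Gibbs measures. An example shows that the restriction to outer iterates, which is implicit in the original proof, cannot be removed. For bounded penalty parameters, an accumulation point of the full sequence is stationary exactly when it is feasible.

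**Key Words.** Bilevel program, value function, integral entropy function, gradient consistency, Jensen's inequality, projected gradient algorithm.

**2020 Mathematics Subject Classification.** 65K10, 90C26.

## 1 Introduction

We study the simple bilevel program

$$\text{(SBP)}\qquad \min_{x\in X,\ y\in S(x)}F(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in Y}f(x,y).$$

Here $F,f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are continuously differentiable, $X$ and $Y$ are nonempty, compact and convex, and $Y$ has positive volume. No convexity of $f$ is required. With the value function $V(x):=\min_{y\in Y}f(x,y)$ and a tolerance $\varepsilon\ge0$, one forms the problem

$$(\mathrm{VP})_\varepsilon\qquad \min\ F(x,y)\quad\text{s.t.}\quad f(x,y)-V(x)-\varepsilon\le0,\quad (x,y)\in X\times Y,$$

which is (SBP) when $\varepsilon=0$. Lin, Xu and Ye [8] replace the nonsmooth function $V$ by the integral entropy function of Fang and Wu [6],

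$$\gamma_\rho(x):=-\rho^{-1}\ln\int_Y\exp[-\rho f(x,y)]\,dy,$$

and take projected gradient steps on a smoothed penalty function while increasing $\rho$. Their main result [8, Theorem 5.6] gives conditions under which this algorithm finds stationary points of $(\mathrm{VP})_\varepsilon$. It combines the gradient consistency of $\gamma_\rho$ with convergence theorems for a general nonsmooth problem. We reprove both parts.

Gradient consistency means that limits of $\nabla\gamma_\rho$ are Clarke generalized gradients of $V$. The vector $\nabla\gamma_\rho(x)$ is the mean of $\nabla_xf(x,\cdot)$ under a Gibbs measure. The proof in [8] computes the limit of the Gibbs density, partitions $Y$ using a finite cover of $S(x)$, and applies Danskin's theorem. Alcantara and Takeda [2] extend the result to classes of nonsmooth $f$ by means of Danskin-type theorems. Le [7] allows unbounded sets, and combines concentration of the Gibbs measures with the envelope formula for $\partial V$.

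Our argument needs neither the location of the Gibbs measure nor a formula for $\partial V$. Jensen's inequality gives

$$\gamma_\rho(x+h)\le\gamma_\rho(x)+\nabla\gamma_\rho(x)^Th+o(\|h\|)$$

with a remainder independent of $\rho$, so convergence of the function values is enough. Passing to the limit in a uniform subgradient inequality is a classical device; see [9, Theorem 24.5] for convex functions and Zolezzi [13] for equi-semidifferentiable ones. Le [7, Section 1.1] expects that a route of this kind exists for entropic smoothing, but regards it as indirect and does not develop it. For compact $Y$, the single estimate (4.2) below provides it.

For the algorithm, we keep from [8] the division by an unbounded multiplier and the mean value estimate that precedes it. One normal cone inclusion replaces the auxiliary limit estimates and case distinctions of [8]. We do not invoke a convergence theorem for the projected gradient method, and we drop the uniform continuity required in [8, Assumption 3.1].

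One point of interpretation matters. The theorems in [8] speak of any accumulation point of the generated sequence. Their proofs apply the residual test [8, (3.3)] at every index considered, so they concern the *outer* iterates, which are those that pass this test. We make this explicit, as is done for a related method in [11]. If all iterates are included, parts (1) and (3) of [8, Theorem 5.6] are false, because an accumulation point can be infeasible (Example 5.1). For the bilevel program this is the only way in which they can fail (Proposition 5.1).

Section 2 fixes the definitions. Section 3 treats the general problem, and Section 4 completes the proof for bilevel programs. Section 5, which is not needed for that proof, deals with the remaining iterates.

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto a closed convex set $\Omega$, and $|Y|$ for the Lebesgue measure of $Y$.

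## 2 Preliminaries

Let $\Omega$ be a nonempty closed convex subset of a Euclidean space. Its normal cone at $z\in\Omega$ is
$$N_\Omega(z):=\{\zeta:\zeta^T(w-z)\le0\ \ \forall w\in\Omega\},$$
and the graph of $N_\Omega$ is clearly closed. For a locally Lipschitz function $\varphi$, the Clarke directional derivative and generalized gradient [5] are

$$\varphi^\circ(z;d):=\limsup_{w\to z,\ t\downarrow0}\frac{\varphi(w+td)-\varphi(w)}t,\qquad \partial\varphi(z):=\{\xi:\xi^Td\le\varphi^\circ(z;d)\ \ \forall d\}.$$

For $G$ continuously differentiable and $g$ locally Lipschitz, we consider

$$\text{(P)}\qquad\min\ G(z)\quad\text{s.t.}\quad g(z)\le0,\quad z\in\Omega.$$

**Definition 2.1** A feasible point $z$ is *stationary* for (P) if there is $\mu\ge0$ with
$$0\in\nabla G(z)+\mu\,\partial g(z)+N_\Omega(z),\qquad\mu g(z)=0.$$
The *extended no nonzero abnormal multiplier constraint qualification* (ENNAMCQ) holds at $z\in\Omega$ if $g(z)<0$ or $0\notin\partial g(z)+N_\Omega(z)$.

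**Definition 2.2** A family $\{g_\rho:\rho>0\}$ of continuously differentiable functions is a *gradient consistent smoothing* of $g$ if the following holds whenever $z^k\to z$ and $\rho_k\to\infty$: the values $g_{\rho_k}(z^k)$ tend to $g(z)$, and $\{\nabla g_{\rho_k}(z^k)\}$ is bounded with all its accumulation points in $\partial g(z)$.

**Remark 2.1** In [8], boundedness is noted as a consequence of the other requirements. To verify this, let $L>0$ be a Lipschitz constant of $g$ near $z$. The convergence $g_\rho\to g$ is locally uniform. So for small $\delta$ and large $\rho$, the function $g_\rho(w)+2L\|w-z\|^2/\delta$ has an interior minimizer on the ball $\|w-z\|\le\delta$, and there $\|\nabla g_\rho\|\le4L$. If $\{\nabla g_{\rho_k}(z^k)\}$ were unbounded, the intermediate value theorem would give gradients of norm $5L$ arbitrarily near $z$, for arbitrarily large $\rho$. Their accumulation points cannot lie in $\partial g(z)$, whose elements have norm at most $L$.

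We use three standard facts about projections.

**Lemma 2.1** *Let $z\in\Omega$, let $v$ be a vector, and put $d(t):=P_\Omega[z-tv]-z$ for $t>0$. Then*

(a) $-d(t)/t\in v+N_\Omega(z+d(t))$;

(b) $-v^Td(t)\ge\|d(t)\|^2/t$, *and hence* $\|d(t)\|\le t\|v\|$;

(c) $\|d(t)\|$ *is nondecreasing in $t$.*

**Proof.** The vector $d(t)$ minimizes $v^Td+\|d\|^2/(2t)$ over $\Omega-z$, and (a) is the optimality condition. Testing (a) at the point $z$ gives (b). For $t<s$, compare $d(t)$ and $d(s)$ in both minimization problems and add the two inequalities. This gives $(1/t-1/s)(\|d(t)\|^2-\|d(s)\|^2)\le0$. ■

## 3 Convergence of the algorithm for (P)

Let $\{g_\rho\}$ be a gradient consistent smoothing of $g$, and put

$$p_\rho(s):=\tfrac12\Big(\sqrt{s^2+\rho^{-1}}+s\Big),\qquad G^\lambda_\rho(z):=G(z)+\lambda\,p_\rho(g_\rho(z)).$$

Then $p_\rho'(s)=\theta(\sqrt\rho\,s)$, where $\theta(s):=\frac12\big(1+s/\sqrt{1+s^2}\big)$ increases from $0$ to $1$. We abbreviate

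$$\Phi_k:=G^{\lambda_k}_{\rho_k},\qquad d_k(t):=P_\Omega[z^k-t\nabla\Phi_k(z^k)]-z^k.$$

The following algorithm of [8] extends a method of Zhang and Chen [12].

**Algorithm 3.1** Choose $\beta,\sigma_1\in(0,1)$, $\hat\eta,\rho_0,\lambda_0>0$, $\sigma,\sigma'>1$ and $z^0\in\Omega$. For $k=0,1,\dots$, do the following.

1. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$\Phi_k(z^k+d_k(t))-\Phi_k(z^k)\le\sigma_1\nabla\Phi_k(z^k)^Td_k(t).\tag{3.1}$$
Put $z^{k+1}:=z^k+d_k(t_k)$ and $r_k:=(z^k-z^{k+1})/t_k$.

2. If $\|r_k\|\ge\hat\eta/\rho_k$, put $\rho_{k+1}:=\rho_k$ and $\lambda_{k+1}:=\lambda_k$.

3. Otherwise put $\rho_{k+1}:=\sigma\rho_k$. Put $\lambda_{k+1}:=\sigma'\lambda_k$ if $g_{\rho_k}(z^{k+1})>0$, and $\lambda_{k+1}:=\lambda_k$ if not.

Let $K:=\{k:\|r_k\|<\hat\eta/\rho_k\}$. The points $z^k$ with $k\in K$ are the *outer iterates*.

As in [8], the convergence results concern runs that do not terminate, so we have omitted the stopping test. The line search in [8] also requires that $t_k$ be at least a fixed constant in $(0,1)$, or that $t_k/\beta$ violate (3.1) with a constant $\sigma_2\ge\sigma_1$ in place of $\sigma_1$. This holds automatically, since either $t_k=1$ or $t_k/\beta$ violates (3.1), and $\nabla\Phi_k(z^k)^Td_k(t)\le0$.

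Lemma 2.1(a) gives the inclusion on which the proof rests:

$$r_k\in\nabla G(z^k)+\mu_k\nabla g_{\rho_k}(z^k)+N_\Omega(z^{k+1}),\qquad\mu_k:=\lambda_k\,\theta\big(\sqrt{\rho_k}\,g_{\rho_k}(z^k)\big).\tag{3.2}$$

By Lemma 2.1(b), the accepted step satisfies

$$\Phi_k(z^k)-\Phi_k(z^{k+1})\ge\sigma_1\|r_k\|\,\|z^{k+1}-z^k\|,\tag{3.3}$$

while a rejected stepsize $s$ satisfies

$$\Phi_k(z^k+d_k(s))-\Phi_k(z^k)-\nabla\Phi_k(z^k)^Td_k(s)>(1-\sigma_1)\|d_k(s)\|^2/s.\tag{3.4}$$

In particular, $t_k$ exists. If every $s=\beta^l$ were rejected, (3.4) would give $d_k(s)/s\to0$. Lemma 2.1(a) would then give $-\nabla\Phi_k(z^k)\in N_\Omega(z^k)$, so $d_k(1)=0$ and $t=1$ would be accepted.

**Assumption 3.1** *For all $\rho,\lambda>0$, the function $G^\lambda_\rho$ is bounded below on $\Omega$.*

**Lemma 3.1** *Under Assumption 3.1, the set $K$ is infinite. Hence $\rho_k\to\infty$, and $\|z^{k+1}-z^k\|\le\|r_k\|\to0$ along $K$.*

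**Proof.** Suppose that $K$ is finite. Then for large $k$ the function $\Phi_k=\Phi$ is fixed and $\|r_k\|\ge c>0$. By (3.3), $\sum_k\|z^{k+1}-z^k\|<\infty$. Thus $\{z^k\}$ converges and $t_k\le\|z^{k+1}-z^k\|/c\to0$.

For large $k$, the stepsize $s_k:=t_k/\beta$ was therefore rejected, and $d_k(s_k)\to0$ by Lemma 2.1(b). Since $\nabla\Phi$ is continuous at $\lim z^k$, the left side of (3.4) is $o(\|d_k(s_k)\|)$. Hence $\|d_k(s_k)\|/s_k\to0$. But Lemma 2.1(c) gives $\|d_k(s_k)\|/s_k\ge\beta\|r_k\|\ge\beta c$, a contradiction. ■

**Lemma 3.2** *Let Assumption 3.1 hold, and let $z^k\to z^*$ and $r_k\to0$ along an infinite index set $J$.*

(i) *If $\{\lambda_k\}$ is bounded and $g(z^*)\le0$, then $z^*$ is stationary.*

(ii) *If $\mu_k\to\infty$ along $J$, then $0\in\partial g(z^*)+N_\Omega(z^*)$.*

**Proof.** Along $J$ we also have $z^{k+1}\to z^*$, and we may assume that $\nabla g_{\rho_k}(z^k)$ converges to an element of $\partial g(z^*)$. In (i) we may further assume that $\mu_k\to\mu\ge0$. If $g(z^*)<0$, the argument of $\theta$ in (3.2) tends to $-\infty$, so $\mu=0$. Now take the limit in (3.2). For (ii), divide (3.2) by $\mu_k$ before taking the limit. ■

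The next theorem covers Theorems 3.1–3.3 and Corollary 3.1 of [8].

**Theorem 3.1** *Let Assumption 3.1 hold and let $\{z^k\}$ be generated by Algorithm 3.1.*

(1) *If $\{\lambda_k\}$ is bounded, every accumulation point of the outer iterates is stationary for* (P).

(2) *If $z^k\to z^*$ and the* ENNAMCQ *holds at $z^*$, then $\{\lambda_k\}$ is bounded and $z^*$ is stationary.*

(3) *If $\{z^k\}$ is bounded and the* ENNAMCQ *holds at every $z\in\Omega$ with $g(z)\ge0$, then $\{\lambda_k\}$ is bounded and every accumulation point of the outer iterates is stationary.*

**Proof.** If $\{\lambda_k\}$ is bounded, then $g_{\rho_k}(z^{k+1})\le0$ for all large $k\in K$. By Lemma 3.1, every accumulation point of the outer iterates is then feasible, and Lemma 3.2(i) gives (1).

For (2) and (3), it remains to show that $\{\lambda_k\}$ is bounded. We use only that the outer iterates are bounded and that the ENNAMCQ holds at their accumulation points. Suppose that $\lambda_k\to\infty$. Then there is an infinite set $J\subseteq K$ along which $g_{\rho_k}(z^{k+1})>0$ and $z^k$ converges to some $\bar z$. By Lemma 3.1, $z^{k+1}\to\bar z$ along $J$, so $g(\bar z)\ge0$.

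By Definition 2.2, $\|\nabla g_{\rho_k}\|$ is bounded by a constant $C$ on the segments $[z^k,z^{k+1}]$, $k\in J$. Therefore

$$g_{\rho_k}(z^k)\ge g_{\rho_k}(z^{k+1})-C\|r_k\|\ge-C\hat\eta/\rho_k\qquad(k\in J).$$

Since $\theta(0)=\frac12$, we obtain $\mu_k\ge\lambda_k\,\theta(-C\hat\eta/\sqrt{\rho_k})\to\infty$ along $J$. Lemma 3.2(ii) now contradicts the ENNAMCQ at $\bar z$. ■

By Lemma 3.1, the sequences $\{z^k\}_{k\in K}$ and $\{z^{k+1}\}_{k\in K}$ have the same accumulation points, so either may be taken as the outer iterates.

## 4 Convergence of the algorithm for bilevel programs

We first prove the gradient consistency of the integral entropy function.

**Theorem 4.1** *Let $f$ be continuously differentiable, and let $Y$ be compact and convex with $|Y|>0$. Then $V$ is locally Lipschitz and $\{\gamma_\rho\}$ is a gradient consistent smoothing of $V$. Moreover, for each closed ball $B\subset\mathbb R^n$ there is a constant $C$ such that*

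$$|\gamma_\rho(x)-V(x)|\le\frac{C+m\ln\rho}{\rho}\qquad(x\in B,\ \rho\ge1).\tag{4.1}$$

**Proof.** Let $L$ be a bound and $\omega$ a modulus of continuity for $\nabla f$ on $B\times Y$, and let $D$ be the diameter of $Y$. On $B$, the function $V$ is a minimum of $L$-Lipschitz functions, so it is $L$-Lipschitz.

Take $x\in B$, $\bar y\in S(x)$ and $\rho\ge1$. The set $\bar y+\rho^{-1}(Y-\bar y)$ lies in $Y$ and has measure $\rho^{-m}|Y|$. On it, $f(x,\cdot)\le V(x)+LD/\rho$. Hence

$$\rho^{-m}|Y|\exp[-LD]\le\int_Y\exp[-\rho(f(x,y)-V(x))]\,dy\le|Y|.$$

Taking logarithms gives (4.1).

Let $\mathbb E$ denote the mean over $y\in Y$ with respect to the probability density $\exp[-\rho(f(x,y)-\gamma_\rho(x))]$. Differentiation under the integral sign shows that $\gamma_\rho$ is continuously differentiable, with $\nabla\gamma_\rho(x)=\mathbb E\,\nabla_xf(x,y)$. Thus $\|\nabla\gamma_\rho\|\le L$ on $B$. For $x,x+h\in B$, Jensen's inequality gives

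$$\begin{aligned}\gamma_\rho(x+h)-\gamma_\rho(x)&=-\rho^{-1}\ln\mathbb E\exp\big[-\rho\big(f(x+h,y)-f(x,y)\big)\big]\\&\le\mathbb E\big[f(x+h,y)-f(x,y)\big]\\&\le\nabla\gamma_\rho(x)^Th+\omega(\|h\|)\|h\|.\end{aligned}\tag{4.2}$$

Now let $x^k\to x$ and $\rho_k\to\infty$, and take $B$ centered at $x$. Then $\gamma_{\rho_k}(x^k)\to V(x)$ by (4.1), and $\{\nabla\gamma_{\rho_k}(x^k)\}$ is bounded. If $\xi$ is one of its accumulation points, then (4.1) and (4.2) yield

$$V(x+h)-V(x)\le\xi^Th+\omega(\|h\|)\|h\|$$

for all small $h$. Taking $h=-td$, we get

$$\xi^Td\le\liminf_{t\downarrow0}\frac{V(x)-V(x-td)}{t}\le V^\circ(x;d)$$

for every $d$. That is, $\xi\in\partial V(x)$. ■

Algorithm 5.1 of [8] is Algorithm 3.1 applied with

$$z=(x,y),\quad\Omega=X\times Y,\quad G=F,\quad g=f-V-\varepsilon,\quad g_\rho=f-\gamma_\rho-\varepsilon.\tag{4.3}$$

We can now prove the main theorem, [8, Theorem 5.6].

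**Theorem 4.2** *Let $F$ and $f$ be continuously differentiable, let $X$ and $Y$ be nonempty, compact and convex with $|Y|>0$, and let $\varepsilon\ge0$. Let $\{z^k\}$ be generated by Algorithm 3.1 with the data* (4.3).

(1) *If $\{\lambda_k\}$ is bounded, every accumulation point of the outer iterates is stationary for $(\mathrm{VP})_\varepsilon$.*

(2) *If $z^k\to z^*$ and the* ENNAMCQ *holds at $z^*$, then $\{\lambda_k\}$ is bounded and $z^*$ is stationary for $(\mathrm{VP})_\varepsilon$.*

(3) *If the* ENNAMCQ *holds at every $(x,y)\in X\times Y$ with $f(x,y)-V(x)\ge\varepsilon$, then $\{\lambda_k\}$ is bounded and every accumulation point of the outer iterates is stationary for $(\mathrm{VP})_\varepsilon$.*

**Proof.** Since $f$ is continuously differentiable, $\partial g(x,y)=\nabla f(x,y)-\partial V(x)\times\{0\}$. So Theorem 4.1 shows that $\{g_\rho\}$ is a gradient consistent smoothing of $g$. As $\Omega$ is compact, Assumption 3.1 holds and $\{z^k\}$ is bounded. Theorem 3.1 gives all three assertions. ■

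## 5 Accumulation points of the full sequence

We now determine what remains true when the iterates with $k\notin K$ are included. The next proof uses a trapping argument that is standard for descent methods; compare [1].

**Proposition 5.1** *In the setting of Theorem 4.2, let $\{\lambda_k\}$ be bounded. Then an accumulation point of the full sequence $\{z^k\}$ is stationary for $(\mathrm{VP})_\varepsilon$ if and only if it is feasible.*

**Proof.** Stationary points are feasible by definition. For the converse, note that $\lambda_k$ is eventually a constant $\lambda$. By (4.1) and $|p_\rho(s)-\max\{s,0\}|\le\rho^{-1/2}$,

$$\sup_\Omega\big|\Phi_k-F-\lambda\max\{g,0\}\big|=O(\rho_k^{-1/2}).$$

The function $\Phi_k$ changes only at indices in $K$, along which $\rho_k$ grows geometrically. Hence $\sum_k\sup_\Omega|\Phi_{k+1}-\Phi_k|<\infty$, and summing (3.3) gives $\sum_k\|r_k\|\,\|z^{k+1}-z^k\|<\infty$.

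Let $z^*$ be a feasible accumulation point. By Lemma 3.2(i), it suffices to find a subsequence along which $z^k\to z^*$ and $r_k\to0$. If there is none, then there is $\delta>0$ such that $\|r_k\|\ge\delta$ for all large $k$ with $\|z^k-z^*\|\le\delta$. The steps that start in this ball then have finite total length. So after a sufficiently late visit to the concentric ball of radius $\delta/2$, the sequence never leaves the larger ball. Thus $\|r_k\|\ge\delta$ for all large $k$, contrary to Lemma 3.1. ■

Feasibility can fail, even under the hypothesis of Theorem 4.2(3). The construction is in the spirit of the known nonconvergent gradient sequences (see [1]). The variable $x$ acts as a clock, which sends a second variable out of the feasible set and back between two outer iterates.

**Example 5.1** Let $x\in\mathbb R$, $y=(u,v)\in Y:=[0,1]^2$, $\varepsilon:=1$, and

$$f(x,u,v):=u^2+v,\qquad F(x,u,v):=\psi(x)+\varphi(x)u-u^2-v,$$

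where $\psi$, $\varphi$ and the interval $X$ are defined below. Then $V=0$, and $\gamma_\rho$ is a positive constant that tends to $0$ as $\rho\to\infty$. The ENNAMCQ holds wherever $g\ge0$, because there $g$ has negative derivative in the admissible direction $(0,-u,-v)$. We take $\rho_0=\lambda_0=1$, $\sigma=\hat\eta=2$ and $\sigma_1=\frac14$.

We have $\partial G^1_\rho/\partial v<0$, so a step from a point with $v=1$ keeps $v=1$. At such points,

$$G^1_\rho(x,u,1)=\psi(x)+\varphi(x)u+e_\rho(u),\qquad e_\rho(u):=p_\rho(u^2-\gamma_\rho)-u^2-1.$$

The derivative $e_\rho'(u)=-2u\big(1-\theta(\sqrt\rho\,(u^2-\gamma_\rho))\big)$ vanishes at $u=0$. It tends to $0$ uniformly on $[0,1]$, as one sees by treating $[0,\delta]$ and $[\delta,1]$ separately. For $j\ge1$, choose an integer $M_j\ge2j+1$ such that $|e_\rho'|\le2^{-j-1}$ on $[0,1]$ whenever $\rho\ge2^{M_j}$.

*The data.* Let $c_0,c_1,\dots$ consist of consecutive blocks $j=1,2,\dots$. Block $j$ has $M_j+1$ zeros, then $2^{j+1}$ terms equal to $-2^{-j}$, then $2^{j+1}$ terms equal to $2^{-j}$. Put

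$$h_k:=2^{-k}+c_k^2+2|c_{k+1}-c_k|^{1/2},\qquad x^k:=\sum_{i\ge k}h_i,\qquad X:=[0,x^0].$$

The series converges, since the last two terms of $h_k$ sum to $O(2^{-j/2})$ over block $j$. For $s\in[0,1]$, define

$$\psi'(x^{k+1}+sh_k):=(1-s)h_{k+1}+sh_k,\qquad\varphi(x^{k+1}+sh_k):=c_{k+1}+(c_k-c_{k+1})(3s^2-2s^3).$$

Since $|c_{k+1}-c_k|\le h_k^2/4$, we have $|\varphi'|\le h_k$ on $[x^{k+1},x^k]$. So $\psi'$, $\varphi$ and $\varphi'$ tend to $0$ as $x\downarrow0$. Extend $\psi'$ and $\varphi$ continuously by constants outside $(0,x^0]$, and put $\psi(0):=0$. Then $\psi$ and $\varphi$ are continuously differentiable on $\mathbb R$, with

$$\psi'(x^k)=h_k,\qquad\varphi(x^k)=c_k,\qquad\varphi'(x^k)=0.$$

*One step.* Suppose that $z^k=(x^k,u,1)$ and $\lambda_k=1$, and put $q(w):=c_kw+e_{\rho_k}(w)$. The unit step leads to $(x^{k+1},u^+,1)$, where $u^+:=P_{[0,1]}[u-q'(u)]$. It changes $\Phi_k$ by

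$$-\tfrac12h_k(h_k+h_{k+1})+(c_{k+1}-c_k)u^++q(u^+)-q(u)\le-\tfrac14h_k^2+q(u^+)-q(u).$$

The right side of (3.1) is $-\frac14h_k^2+\frac14q'(u)(u^+-u)$. Hence $t_k=1$ provided that

$$q(u^+)-q(u)\le\tfrac14q'(u)(u^+-u).\tag{5.1}$$

*One block.* Start from $z^0=(x^0,0,1)$. Suppose inductively that block $j$ begins at an index $k$ with $z^k=(x^k,0,1)$ and $\lambda_k=1$.

- At the zeros of the block, $u^+=u=0$, so (5.1) holds. Also $g_{\rho_k}(z^{k+1})=-\gamma_{\rho_k}<0$, so $\lambda$ stays equal to $1$. At the first $M_j$ zeros we have $\|r_k\|=2^{-k}<2/\rho_k$, because $\rho_k\le2^k$. Thus $\rho$ doubles $M_j$ times, and afterwards $\rho_k\ge2^{M_j}$.

- At the nonzero terms, $q'/c_k\in[\frac12,\frac32]$ on $[0,1]$, so (5.1) follows from the mean value theorem. Here $\|r_k\|\ge h_k>4^{-j}\ge2/\rho_k$, so neither parameter changes. Each step moves $u$ in the direction of $-c_k$, either by at least $2^{-j-1}$ or to an endpoint of $[0,1]$. Hence $u=1$ after the negative terms and $u=0$ after the positive terms.

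This completes the induction. The stopping test of [8] is never reached, since it requires a fixed point of the projected gradient step and the first coordinate always moves. Thus $\lambda_k=1$ for all $k$, and $(0,1,1)$ is an accumulation point of $\{z^k\}$. Since $g(0,1,1)=1$, this point is infeasible and therefore not stationary.

Consequently, the outer iterates cannot be replaced by the full sequence in parts (1) and (3) of Theorems 3.1 and 4.2.

## 6 Conclusions

For continuously differentiable objectives and compact convex sets with $|Y|>0$, the convergence theorem of [8] rests on two relations that are preserved under limits. The Jensen estimate (4.2) gives gradient consistency. The inclusion (3.2) gives both the multiplier rule and, under the ENNAMCQ, the bound on the penalty parameters. When these parameters are bounded, the restriction to outer iterates is needed only to secure feasibility.
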